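# Closure-Based Winnow: A Short Proof and the Sharp Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koriche's closure-based Winnow learns relational theories while storing weights only on a lattice of conjunctions. Its analysis passes through an algebra of closed theories, products and congruences. We replace that development by one observation about intersections, and obtain short, self-contained proofs of the mistake bound and of the running time. The published mistake bound, $2(rpk^a+1)$, needs a correction: it is false for the published algorithm, already for a target with one conjunction. We prove the bound $3(rpk^a+1)$ in the same generality and show that the constant 3 cannot be lowered. The same proof gives the published bound when demoted weights are set to zero instead of being halved.

## 1 Introduction

The Winnow algorithm of Littlestone [6] learns a disjunction of $r$ out of $N$ features with $O(r\log N)$ mistakes. This guarantee remains useful when $N$ is exponential, as it is when the features are existentially quantified conjunctions of atoms. One can then no longer afford to store a weight for each feature.

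Koriche [5] proposed to store weights only on a family of conjunctions that is closed under intersection and grows after each mistake. His main theorem states that the resulting learner makes at most $2(rpk^a+1)$ mistakes on a target with $r$ conjunctions, over $k$ variables and $p$ predicate symbols of arity at most $a$. A second theorem bounds the time per trial. The proof of the main theorem uses eight propositions to show that the learner simulates Winnow, and then quotes a mistake bound for Winnow.

Our proof rests on the fact that *an intersection contains a set if and only if each of its terms does*. This tells us at once how the closure of a feature changes during a trial, which accounts for both the prediction and the update. Littlestone's counting argument, which we give in full, finishes the proof. No outside result is used.

Carrying out the count also exposes an error. The bound quoted in [5] is the one for the version of Winnow that sets demoted weights to zero, whereas the algorithm of [5] halves them. We give an explicit run on which that algorithm makes $3p-5$ mistakes while the stated bound is $2p+2$. So the theorem cannot be proved with its printed constant. We prove it for the same algorithm, all vocabularies and all targets, with the best possible constant, and we prove the printed bound for the zeroing version.

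**Outline.** Section 2 fixes the notation. Section 3 contains the one proposition on which the analysis depends. Section 4 proves the mistake bound, its sharpness and the time bound. Section 5 compares the argument with earlier work.

## 2 Preliminaries

We recall the language and the learning model of [5].

### 2.1 Relational Logic

The vocabulary has $k$ variables, $p$ predicate symbols of arity at most $a$, and no function or constant symbols. Let $\mathbf A$ be its set of atoms and $n=|\mathbf A|$, so that $1\le n\le pk^a$. A *feature* is a subset of $\mathbf A$, read as an existentially quantified conjunction. There are $N=2^n$ features. A *theory* is a set of features, read as a disjunction.

An *interpretation* $I$ consists of a finite nonempty domain and a set of ground atoms over it. For a map $\theta$ from the variables to the domain, let $S_\theta$ be the set of atoms that $\theta$ sends to ground atoms of $I$. Then $I$ *satisfies* a feature $F$ if $F\subseteq S_\theta$ for some $\theta$. We write $\mathbf F(I)$ for the set of features that $I$ satisfies. The *basis* $B(I)$ consists of the inclusion-maximal sets $S_\theta$. Thus $F\in\mathbf F(I)$ exactly when some member of $B(I)$ contains $F$.

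### 2.2 Online Relational Learning

An unknown target theory $T^*$ has $r$ features. An interpretation is *positive* if it satisfies one of them, and *negative* otherwise. In each trial the learner sees an interpretation, predicts its label, and is told the true label. A *mistake bound* limits the number of wrong predictions over all such targets and all sequences of trials.

## 3 Closure-Based Induction

This section defines the objects that the learner maintains and describes the effect of one example on them.

For a theory $T$, let $C(T)$ be the set of intersections of nonempty subfamilies of $T$. If some member of $T$ contains the feature $F$, the *closure* of $F$ is
$$C_T(F)=\bigcap\{X\in T: F\subseteq X\}.$$
A *closure space* is a theory that contains $\mathbf A$ and is closed under intersection. In a closure space $T$, every feature has a closure, and this closure belongs to $T$. The *projection* of $T$ onto an interpretation $I$ is
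$$P(T,I)=\{X\cap Y: X\in T,\ Y\in C(B(I))\}.$$

**Proposition 1.** *Let $T$ be a closure space, $P=P(T,I)$ and $U=T\cup P$. Then $U$ is a closure space, and the following hold for every feature $F$.*

1. *If $F\notin\mathbf F(I)$, then no member of $P$ contains $F$, and $C_U(F)=C_T(F)\notin P$.*
2. *If $F\in\mathbf F(I)$, then $G=C_U(F)$ satisfies $G=C_P(F)\in P$ and $C_T(G)=C_T(F)$.*

*Proof.* Put $B=B(I)$. The intersections of members of $T\cup B$ that use no member of $B$ make up $T$, and those that use at least one make up $P$. Hence $U=C(T\cup B)$, which is a closure space. An intersection contains $F$ if and only if each term does, so
$$C_U(F)=\bigcap\{X\in T\cup B: F\subseteq X\}.$$

If $F\notin\mathbf F(I)$, then no member of $B$ contains $F$. Neither does any member of $P$, and (1) follows.

If $F\in\mathbf F(I)$, the formula gives $G=C_T(F)\cap C_B(F)\in P$. As $G$ is the least superset of $F$ in $U$, it is also the least in $P$. Finally, $F\subseteq G\subseteq C_T(F)$, so $F$ and $G$ have the same supersets in $T$. □

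## 4 Online Closure-Based Learning

We now state the algorithm, count its mistakes, and bound its cost.

The learner stores a closure space $T$ and a weight $H(G)\ge0$ for each $G\in T$. For $G$ in a projection $P$, let $\|G\|$ be the number of features $F$ for which $C_P(F)$ is defined and equals $G$. Figure 1 gives the algorithm with a demotion factor $\beta\in[0,1)$. The algorithm of [5] is the case $\beta=\frac12$. As in the analysis given there, the assignments in step 3 all read the old values of $H$.

> **Initialization**
>
> 0. Set $T\leftarrow\{\mathbf A\}$ and $H(\mathbf A)\leftarrow 2$.
>
> **Trials**
>
> 1. Given $I$, compute $P=P(T,I)$ and the score $\sigma=\sum_{G\in P}H(C_T(G))\,\|G\|$.
> 2. Predict positive if $\sigma\ge N$, and negative otherwise.
> 3. After a mistake, let $\lambda=2$ if $I$ is positive (*promotion*) and $\lambda=\beta$ if $I$ is negative (*demotion*). Set $H(G)\leftarrow\lambda H(C_T(G))$ for all $G\in P$, and then $T\leftarrow T\cup P$.

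**Fig. 1.** Closure-based Winnow with demotion factor $\beta$

### 4.1 Mistake Bound

**Theorem 1.** *On a target with $r$ conjunctions, closure-based Winnow makes at most*
$$\Bigl(1+\frac1{1-\beta}\Bigr)\bigl(r(n-1)+1\bigr)$$
*mistakes. In particular, it has the mistake bound $3(rpk^a+1)$ for $\beta=\frac12$, and $2(rpk^a+1)$ for $\beta=0$.*

*Proof.* By Proposition 1, $T$ is always a closure space. Give each feature $F$ the weight $w(F)=H(C_T(F))$, which is initially 2.

By the same proposition, the numbers $\|G\|$ together count each feature of $\mathbf F(I)$ once and count no other feature. A feature counted by $\|G\|$ has weight $H(C_T(G))$. Therefore

**(a)** the score is the total weight of $\mathbf F(I)$.

After a mistake, the weight of $F$ is read at $C_U(F)$. If $F\notin\mathbf F(I)$, this is the old entry $C_T(F)$, which lies outside $P$ and is not modified. If $F\in\mathbf F(I)$, it is an entry $G\in P$, which receives the value $\lambda H(C_T(G))=\lambda w(F)$. Therefore

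**(b)** a mistake multiplies the weights in $\mathbf F(I)$ by $\lambda$ and leaves the others unchanged.

These are the rules of Winnow, and we count as in [6, 1]. Consider a finite run with $u$ promotions and $v$ demotions.

A target feature is never demoted, since no negative example satisfies it. Its weight starts at 2 and can be doubled only while it is below $N=2^n$, hence at most $n-1$ times. Every promotion doubles the weight of some target feature, so $u\le r(n-1)$.

The total weight of all features starts at $2N$. A promotion adds less than $N$, and a demotion removes at least $(1-\beta)N$. If $v\ge1$, the total is at least $N$ just before the last demotion, so
$$N\le 2N+uN-(v-1)(1-\beta)N.$$
Thus $v\le 1+(u+1)/(1-\beta)$, which also holds for $v=0$. It follows that $u+v\le\bigl(1+\frac1{1-\beta}\bigr)(u+1)$, as required. □

The next result is needed only to show that the constant for $\beta=\frac12$ cannot be improved.

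**Proposition 2.** *Let $\beta=\frac12$, $k=a=1$ and $p\ge2$. There are a target with one conjunction and a sequence of $3p-5$ examples on which every prediction is wrong.*

*Proof.* Take $p$ unary predicates, so that $N=2^p$. Identify the features with the integers $0,\dots,N-1$ through their binary digits. For $1\le t\le N$, let $I_t$ have the objects $0,\dots,t-1$, where the $i$th predicate holds of an object when its $i$th digit is 1. Since $F\subseteq G$ implies $F\le G$, we have $\mathbf F(I_t)=\{0,\dots,t-1\}$. Let the target be the feature $N-2$. Then $I_t$ is negative for $t\le N-2$, and $I_{N-1}$ is positive.

For $1\le j\le p-1$, put $t_j=N-N/2^j\le N-2$. Say that the learner is in *state $j$* if the features below $t_j$ have total weight $N$ and each of the features $t_j,\dots,N-2$ has weight $2^j$. The learner starts in state 1. In a state $j\le p-2$, present the following three examples, and apply (a) and (b).

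1. The negative example $I_{t_j}$ has score $N$. After the demotion, the features below $t_j$ have total weight $N/2$.
2. The negative example $I_{t_{j+1}}$ has score $N/2+2^j\cdot N/2^{j+1}=N$. After the demotion, the features below $t_{j+1}$ have total weight $N/2$.
3. The positive example $I_{N-1}$ has score $N/2+2^j(N/2^{j+1}-1)=N-2^j$. The promotion puts the learner in state $j+1$.

State $p-1$ is reached after $3(p-2)$ mistakes. The negative example $I_{t_{p-1}}$ then has score $N$ and causes one more. □

For $p=8$ this gives 19 mistakes, whereas Theorem 1 of [5] allows 18. Letting $p$ grow rules out every bound $c(rpk^a+1)$ with $c<3$. On this family our upper bound is $3p$, so it is exact up to five mistakes.

*Example 1.* For $p=3$, the threshold is 8, the target is feature 6, and the run is as follows.

| Example | Score | Label | Weights of features $0,\dots,7$ after the trial |
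|---|---|---|---|
| $I_4$ | 8 | negative | 1, 1, 1, 1, 2, 2, 2, 2 |
| $I_6$ | 8 | negative | ½, ½, ½, ½, 1, 1, 2, 2 |
| $I_7$ | 6 | positive | 1, 1, 1, 1, 2, 2, 4, 2 |
| $I_6$ | 8 | negative | ½, ½, ½, ½, 1, 1, 4, 2 |

### 4.2 Computational Complexity

We follow the convention implicit in [5] that an arithmetic operation, or a basic operation on features, has unit cost. The basic operations are forming a set $S_\theta$, taking the size of a feature, intersecting or comparing two features, and looking up or inserting a feature in a table. With features stored as bit vectors and tables as binary tries, each takes $O(n)$ elementary steps. The following is Theorem 2 of [5].

**Theorem 2.** *Suppose that a trial begins with $|T|=s$, and that its interpretation $I$ has $d$ objects and $|C(B(I))|=b$. Then the trial takes $O(b^2s^2+d^{2k})$ time.*

*Proof.* Comparing the $d^k$ sets $S_\theta$ in pairs gives $B(I)$ in $O(d^{2k})$ time. To obtain $C(B(I))$, insert the members of $B(I)$ one at a time, each together with its intersections with the sets already present. This takes $O(b^2)$ time. Then $bs$ intersections give $P$, and one scan of $T$ for each $G\in P$ gives all the closures $C_T(G)$ in $O(bs^2)$ time.

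Let $G\in P$. By Proposition 1, a feature $F$ is contained in $G$ exactly when $C_P(F)$ is defined and is a member of $P$ contained in $G$. Counting the subsets of $G$ therefore gives
$$\|G\|=2^{|G|}-\sum_{G'\in P,\ G'\subsetneq G}\|G'\|.$$
Processing $P$ in order of increasing size yields all these numbers in $O(|P|^2)=O(b^2s^2)$ time. The score and the update need $O(bs)$ further operations. □

## 5 Conclusions

After a mistake, the learner's closure space consists of the intersections of its old members and the basis of the example. This description alone shows that the learner predicts and updates exactly as Winnow does. The resulting mistake bound has the optimal constant 3 when demoted weights are halved, and the constant 2 when they are set to zero.

**Related Work.** The algorithm, and the plan of comparing it with Winnow through the weights $H(C_T(F))$, are due to Koriche [5]. His is the only earlier analysis of this algorithm that we know. Forms of the identities in our Proposition 1 occur inside the proofs of his Propositions 4 and 6. The simplification is to derive them directly and to see that nothing else is needed. Our Proposition 1 and statement (a) replace his Propositions 2–8, including the results on products of closed theories, refinement of congruences and numbers of congruence classes. Our proof of Theorem 2 condenses his, and its recurrence is his Proposition 10.

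Maintaining a closed family by intersecting it with each new set is standard in formal concept analysis [2]. In particular, $C_T(G)$ plays the role of the *generator* of a new closed set $G$ in the incremental algorithms of Godin, Missaoui and Alaoui [3]. Running Winnow implicitly on blocks of equal weight goes back to Maass and Warmuth [7].

The count of promotions and demotions is Littlestone's [6]; Blum [1] gives an account of it for halving. The bound $2r\log_2N+2$ for zeroing is in [6], and upper bounds with leading term $3r\log_2N$ for halving are well known (see [1] and [4, Theorem 2]). Those upper bounds do not by themselves refute the constant in [5], especially since the feature sets $\mathbf F(I)$ are always closed under subsets. Proposition 2 supplies the refutation. Finally, Khardon, Roth and Servedio [4] show that simulating Winnow over all monotone conjunctions is #P-hard, so one should not expect a time bound polynomial in the size of the examples alone.

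**Perspectives.** Proposition 2 determines the best constant that is valid for all vocabularies and targets, using one variable and one target conjunction. We have not determined the worst case for each fixed $r\ge2$ or $k\ge2$. With several variables, features that differ only by a permutation of the variables always have equal weights, and it would be interesting to know whether this lowers the worst-case number of mistakes.
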